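\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Shapes of delta-functions and a nilpotency theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unless the columns of $g$ commute, the jumps of solutions of $\dot x=f(t,x)+g(t,x)v$ depend on the shapes of the delta-functions in $v$. We ask whether some notion of limit of ordinary controls can retain these shapes. We map the non-negative controls with bounded integrals onto a relatively compact subset of a Hausdorff topological vector space. Such an extension has order at most $k$ if at most $k$ pieces of a control, supported in disjoint intervals, interact in it. Distributions with arbitrary bounded test functions and DiPerna--Majda measures have order one. We prove that among these extensions the iterated integrals of order at most $k$ leave the least worst-case ambiguity. For $f,g$ continuous and Lipschitz in $x$, with $g$ smooth in $x$, the terminal state extends continuously to some compact extension of order at most $k$ if and only if all Lie brackets of length $k+1$ of the columns of $g$ vanish. For linear extensions we replace compactness by the convergence of one delta-sequence of non-negative shape. The Frobenius condition at the instant of the impulse then remains necessary, with exactly one exception, which is described by the Mellin transform of the shape. Finally, if at the initial instant two columns of $g$ cross a smooth state constraint in opposite directions at the same point, then no compact extension of finite order determines the viability time for all initial states.
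\end{abstract}

\maketitle

\section{Introduction}

In his twentieth problem D.~Hilbert suggested that a regular variational problem should have a solution once the notion of solution is suitably extended. In optimal control this is usually done by placing the ordinary controls in a linear space, such as a space of distributions or of Young measures, in which minimizing sequences have cluster points \cite{Rou}. The construction is useful when the cluster point determines the motion of the system. For impulse controls this may fail.

\begin{example}
\label{ex1}
Consider the problem
\begin{equation}
\label{affine}
\dot x=xv_1+v_2,\quad x(0)=0,\quad v_i\ge 0,\quad \int_0^1v_i\,dt\le 1,\qquad x(1)\to\max .
\end{equation}
A unit pulse of $v_2$ followed by a unit pulse of $v_1$ gives the optimal value $e$. The opposite order gives $1$. If the pulses contract to a point $\tau$, then in both cases the controls converge to $(\delta_\tau,\delta_\tau)$ in the classical space of distributions $\mathcal D'$.
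\end{example}

Let us fix $T,V>0$ and consider the system
\begin{equation}
\label{sys}
\dot x=f(t,x)+g(t,x)v,\quad x(0)=x_0\in\mathbb R^n,\quad v\in\mathcal V,
\end{equation}
\begin{equation*}
\mathcal V=\Bigl\{v\in L^1([0,T];\mathbb R^m):\ v_i\ge0,\ \int_0^Tv_i\,dt\le V,\ 1\le i\le m\Bigr\}.
\end{equation*}
Throughout the paper \emph{$f$ and $g$ are continuous on $[0,T]\times\mathbb R^n$ and globally Lipschitz in $x$ uniformly in $t$, and each $g(t,\cdot)$ is of class $C^\infty$.} It is known that the limit of the controls in $\mathcal D'$ determines the limit of the solutions precisely when the columns $g_1,\dots,g_m$ of $g$ commute. This is the Frobenius condition \cite{MR,ZS}.

To dispense with this condition, D.~Kinzebulatov \cite{Kin} studied (\ref{sys}) in the space $\mathcal T'$ of distributions with dynamic test functions. There a delta-function $\delta_\tau^\alpha$ has a \emph{shape}, a function $\alpha\in L^1$ supported in $J=[-\frac12,\frac12]$ with integral one. It is associated with the \emph{delta-sequence}
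\begin{equation}
\label{deltaseq}
\omega_j(t)=j\alpha\bigl(j(t-\tau)\bigr).
\end{equation}
The shapes determine both the jump of a solution and its viability. However, $\delta^\alpha_\tau$ is not the limit of (\ref{deltaseq}) in $\mathcal T'$, nor of any net of ordinary controls (Example \ref{exT}). This leads to the question of the present paper.

\smallskip
\emph{Can a better choice of test functions, or of the space, make the limits of ordinary controls retain their shapes? If not, how much of the shape can be retained, and for which systems is that enough?}
\smallskip

We allow nonlinear test functionals as well, and measure their nonlinearity as follows.

\begin{definition}
\label{defext}
An \emph{extension} is a map $\iota:\mathcal V\to X$ into a Hausdorff topological vector space. The points of the closure $K$ of $\iota(\mathcal V)$ are the \emph{generalized controls}. The extension is \emph{compact} if $K$ is compact, and \emph{linear} if $\iota$ is the restriction of a linear map. It has \emph{order at most} $k\ge1$ if
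\begin{equation}
\label{order}
\sum_{B\subset\{1,\dots,L\}}(-1)^{L-|B|}\,\iota\Bigl(\sum_{l\in B}v^l\Bigr)=0
\end{equation}
whenever $L>k$ and $v^1,\dots,v^L\in\mathcal V$ are supported in disjoint intervals and have their sum in $\mathcal V$.
\end{definition}

Neither continuity of $\iota$ nor local convexity of $X$ is assumed. Linear extensions have order one, and so do the extensions by Young and DiPerna--Majda measures. If the products of the $v_i$ with the primitives of the $v_{i'}$ are also recorded, that is, the products of delta-functions with Heaviside functions, then the order is at most two.

\begin{definition}
The system (\ref{sys}) is \emph{well-posed} in the extension $\iota$ if for every $x_0$ there is a continuous map $K\to\mathbb R^n$ which takes $\iota(v)$ to the terminal state $x(T)$, for all $v\in\mathcal V$.
\end{definition}

We show that, in the worst case, a compact extension of order at most $k$ retains nothing of an impulse beyond its iterated integrals of order at most $k$ (Theorem \ref{main}). Hence (\ref{sys}) is well-posed in some such extension if and only if all Lie brackets of length $k+1$ of the columns of $g(t,\cdot)$ vanish for every $t$ (Theorem \ref{nilp}). In particular, no compact extension of order one removes the Frobenius condition, and the scalar equation (\ref{affine}) is not well-posed in any compact extension of finite order.

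For linear extensions we also drop compactness and require only that one delta-sequence (\ref{deltaseq}) with $\alpha\ge0$ converge. Theorem \ref{lin} gives the complete answer in this case: besides the systems which commute at the time $\tau$, only those which are nilpotent of step two at that time can be well-posed, and only for a special class of shapes. Theorem \ref{viab} concerns the viability time, for which even the Frobenius condition does not suffice.

Let us compare these results with earlier work. The sufficiency of finitely many iterated integrals for nilpotent systems is classical, see \cite{Chen,Yam}. What is new is the converse for all compact extensions of a given order; the necessity results in \cite{MR,ZS} concern the classical convergence of measures. The closest result we know which excludes a whole class of spaces is due to T.~Lyons \cite{Ly}: the area integral has no continuous extension to a Banach space of paths carrying the Wiener measure. There the obstruction is roughness, while our paths are monotone. D.~Henrion, M.~Kru\v z\'{\i}k and T.~Weisser \cite{HKW} observed that DiPerna--Majda measures are insufficient when a concentration meets a discontinuity, and used test functions depending also on the state. Their construction, like the graph completions of \cite{BR}, is not subject to (\ref{order}). By Theorem \ref{nilp}, no compact extension of finite order can replace such constructions in general.

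Several ideas in the proofs are borrowed. The dependence of iterated limits on their order is the phenomenon found by R.~Arens \cite{Ar}, and we use it in the manner of the spreading models of \cite{BS}. The expansion (\ref{newton}) is Newton's formula for functions of words \cite{PS}. Similar sums describe the polynomial time-warping invariants of time series \cite{DET}, but here no invariance is assumed. The paths in Lemma \ref{lemnilp} and Theorem \ref{viab} come from the semigroup identities of nilpotent groups \cite{Mal,NT}.

\subsection{Notations}
For vectors $|\cdot|$ is the $\ell^1$-norm, for words it is the length, and for sets it is the cardinality. A \emph{path} is an absolutely continuous map $a$ from a compact interval to $\mathbb R^m$, translated so as to start at $0$. Its end point is its \emph{mass}. A path is \emph{monotone} if all its coordinates are non-decreasing. The vector delta-function with coefficients $c_i$ and shapes $\alpha_i$ corresponds to the path $a_i(s)=c_i\int_{-1/2}^s\alpha_i$. We write $ab$ for the path $a$ followed by $b$, and identify a vector $c$ with the segment from $0$ to $c$.

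For a word $y=i_1\dots i_r$ in the letters $1,\dots,m$ we put
\begin{equation*}
S_y(a)=\int_{s_1<\dots<s_r}\dot a_{i_1}(s_1)\cdots\dot a_{i_r}(s_r)\,ds,\qquad
S(a)=\sum_yS_y(a)\,e_{i_1}\cdots e_{i_r}.
\end{equation*}
The series is taken in the tensor algebra over the standard basis $e_1,\dots,e_m$, and the empty word contributes $1$. We have $S(ab)=S(a)S(b)$, and $S(c)=\exp c$ for a segment \cite{Chen}. Discarding the terms of degree greater than $k$, we obtain an invertible element $S^k(a)$ of the truncated tensor algebra $\mathbb T_k$.

The \emph{jump map} $\Phi^\tau_a:\mathbb R^n\to\mathbb R^n$ takes the initial value of a solution of $dx/ds=g(\tau,x)\dot a(s)$ to its final value. Lie brackets are taken in the variable $x$.

\section{Extensions of finite order}

\subsection{Completed controls}
We parametrize a continuous monotone curve starting at the origin by its $\ell^1$-length, and keep it constant after it reaches its end. Along such a curve $|\gamma(s)-\gamma(s')|=\bigl||\gamma(s)|-|\gamma(s')|\bigr|$. It follows that if two curves are at Hausdorff distance $\varepsilon$, then their parametrizations differ by at most $3\varepsilon$. Thus Hausdorff convergence is equivalent to uniform convergence, and by the Arzel\`a--Ascoli theorem the monotone curves of length at most a given number form a compact metric space.

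Let $\mathcal C$ be the compact space of monotone curves $\gamma=(t,u)$ in $\mathbb R\times\mathbb R^m$ which join the origin to a point of $\{T\}\times[0,V]^m$. We call them \emph{completed controls}; they are the graph completions of \cite{BR}. For $v\in\mathcal V$ let $\Gamma(v)\in\mathcal C$ be the graph of the primitive of $v$. The solution corresponding to $\gamma\in\mathcal C$ is defined by
\begin{equation}
\label{repar}
x'(s)=f\bigl(t(s),x(s)\bigr)t'(s)+g\bigl(t(s),x(s)\bigr)u'(s),\qquad x(0)=x_0 .
\end{equation}
For $\gamma=\Gamma(v)$ this is the solution of (\ref{sys}) with a new parameter. The following fact is standard, cf.~\cite{BR}.

\begin{lemma}
\label{cont}
The solution of {\rm(\ref{repar})} depends continuously on $\gamma\in\mathcal C$, uniformly in $s$. The same is true of $S^k(a|_{[0,s]})$ as a function of a monotone path $a$ of bounded length, and of $S^k(u|_{[0,s]})$ as a function of $\gamma$.
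\end{lemma}

\begin{proof}
If $\gamma_j\to\gamma$, then $\gamma_j'\to\gamma'$ weakly-$*$ in $L^\infty$. By Gronwall's inequality the solutions are uniformly bounded and uniformly Lipschitz. Every uniform limit of a subsequence satisfies the integral form of (\ref{repar}), whose solution is unique. The truncated series $S^k$ solves a linear system of the same type.
\end{proof}

For $\gamma\in\mathcal C$ and $\tau\in[0,T]$ we put
\begin{equation*}
s_\gamma(\tau)=\max\{s\le T+mV:\ t(s)=\tau\},\qquad S^k_\gamma(\tau)=S^k\bigl(u|_{[0,s_\gamma(\tau)]}\bigr).
\end{equation*}
Both functions are right-continuous.

\begin{definition}
Completed controls $\gamma,\tilde\gamma$ belong to the same \emph{$k$-class} if $S^k_\gamma(\tau)=S^k_{\tilde\gamma}(\tau)$ for all $\tau\in[0,T]$.
\end{definition}

A $1$-class consists of all completions of one vector measure on $[0,T]$. Denote by $\Gamma_\tau(a)$ the completed control which runs through a monotone path $a$ at the time $\tau$, with $u$ constant at all other times. Then $\Gamma_\tau(a)$ and $\Gamma_\tau(b)$ are in the same $k$-class if and only if $S^k(a)=S^k(b)$.

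Let $\pi=\{0=t_0<\dots<t_p=T\}$ be a partition. A tuple $\mathbf a=(a^1,\dots,a^p)$ of monotone paths is \emph{admissible} if the sum of their masses lies in $[0,V]^m$. Let $\Gamma_\pi(\mathbf a)\in\mathcal C$ run through $a^q$ at the time $t_{q-1}$ for each $q$, with $u$ constant at all other times. This curve lies in the closure of $\Gamma(\mathcal V)$, since each $a^q$ can be traversed in an arbitrarily short time.

Given $\gamma=(t,u)\in\mathcal C$, cut $u$ at the points $s_\gamma(t_1),\dots,s_\gamma(t_{p-1})$ into paths $a^1,\dots,a^p$, and put $\gamma^\pi=\Gamma_\pi(\mathbf a)$. The Hausdorff distance from $\gamma^\pi$ to $\gamma$ does not exceed the mesh of $\pi$. In particular, $\Gamma(\mathcal V)$ is dense in $\mathcal C$. Moreover,
\begin{equation}
\label{pieces}
S^k(a^1)=S^k_\gamma(t_1),\qquad S^k(a^q)=S^k_\gamma(t_{q-1})^{-1}S^k_\gamma(t_q)\quad(q\ge2),
\end{equation}
so these elements depend only on the $k$-class of $\gamma$.

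\subsection{Extensions}
Let us first list the main examples.

\begin{example}
A polynomial map of degree at most $k$ satisfies (\ref{order}). So does the functional
\begin{equation}
\label{psi}
v\mapsto\int_{[0,T]^k}\psi\bigl(t_1,\dots,t_k,v(t_1),\dots,v(t_k)\bigr)\,dt,
\end{equation}
where $\psi$ is a Borel function with $|\psi(t,z_1,\dots,z_k)|\le C\prod_i(1+|z_i|)$. Indeed, for fixed $t_1,\dots,t_k$ one of the $v^l$ vanishes at all these points, and the terms of (\ref{order}) cancel in pairs. By Tikhonov's theorem every family $\mathcal F$ of such functionals defines a compact extension $\mathcal V\to\mathbb R^{\mathcal F}$ of order at most $k$. For $k=1$ we obtain the distributions over any space of bounded measurable test functions, the finitely additive measures \cite{Che}, and the Young and DiPerna--Majda measures \cite{DM,Rou}.
\end{example}

\begin{example}
The \emph{extension by iterated integrals} is the map
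\begin{equation*}
\Sigma_k:\mathcal V\to L^1([0,T];\mathbb T_k)\times\mathbb T_k,\qquad
\Sigma_k(v)=\bigl(S^k_{\Gamma(v)}(\cdot),\,S^k_{\Gamma(v)}(T)\bigr).
\end{equation*}
It is injective and polynomial of degree at most $k$.
\end{example}

For an extension $\iota$ let $R$ be the closure of $\{(\iota(v),\Gamma(v)):v\in\mathcal V\}$ in $K\times\mathcal C$, and let
\begin{equation*}
\mathcal C(\xi)=\{\gamma\in\mathcal C:\ (\xi,\gamma)\in R\}.
\end{equation*}
Thus $\mathcal C(\xi)$ consists of the completed controls which arise when the generalized control $\xi$ is approximated by ordinary ones.

\begin{theorem}
\label{main}
For every compact extension of order at most $k$, each $k$-class is contained in a single set $\mathcal C(\xi)$. The extension $\Sigma_k$ is compact, and for it the sets $\mathcal C(\xi)$, $\xi\in K$, are exactly the $k$-classes.
\end{theorem}

We begin with finitely many impulses. Fix a partition $\pi$. Let $Y$ be the finite set of tuples of words $\mathbf y=(y^1,\dots,y^p)$ of total length $|\mathbf y|\le k$, and put
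\begin{equation*}
\mathbf S(\mathbf a)=\Bigl(\prod_{q=1}^pS_{y^q}(a^q)\Bigr)_{\mathbf y\in Y}\in\mathbb R^Y .
\end{equation*}

\begin{lemma}
\label{key}
Let $\iota$ be a compact extension of order at most $k$. There is a linear map $\Lambda:\mathbb R^Y\to X$ such that $\bigl(\Lambda\mathbf S(\mathbf a),\Gamma_\pi(\mathbf a)\bigr)\in R$ for every admissible $\mathbf a$.
\end{lemma}

\begin{proof}
Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a map $\phi$ from $\mathbb N^L$ to a compact Hausdorff space put
\begin{equation*}
\Lim\phi=\lim_{j_L\to\mathcal U}\cdots\lim_{j_1\to\mathcal U}\phi(j_1,\dots,j_L).
\end{equation*}
This operation commutes with continuous maps, and so with finite linear combinations of $K$-valued maps. A variable on which $\phi$ does not depend may be omitted. For any $j_*$, the limit depends only on the values of $\phi$ at $j_1>\dots>j_L\ge j_*$, and lies in the closure of these values.

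1) Fix an integer $N\ge k/V$. Call a tuple of words $\mathbf w=(w^1,\dots,w^p)$ admissible if each letter occurs in it at most $NV$ times in total. Let $\mathbf w/N$ be the tuple of broken lines obtained by replacing each letter $i$ by the segment $e_i/N$.

Number the positions of $w^1\cdots w^p$ by $l=1,\dots,L$. Suppose that the position $l$ carries the letter $i_l$ and belongs to $w^{q_l}$. Let $\chi_{q,j}$ be the uniform probability density on the interval $t_{q-1}+(t_q-t_{q-1})\,(2^{-j-1},2^{-j})$. We define
\begin{equation*}
v_{\mathbf j}=\frac1N\sum_{l=1}^Le_{i_l}\chi_{q_l,j_l}\in\mathcal V,\qquad F_N(\mathbf w)=\Lim\iota(v_{\mathbf j})\in K,
\end{equation*}
with $F_N(\mathbf w)=\iota(0)$ if $L=0$. If $j_1>\dots>j_L$, then the summands of $v_{\mathbf j}$ are supported in disjoint intervals, which follow each other in the order of $l$. Hence the distance from $\Gamma(v_{\mathbf j})$ to $\Gamma_\pi(\mathbf w/N)$ is at most $2^{-j_L}T$. Since $R$ is closed,
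\begin{equation}
\label{inR}
\bigl(F_N(\mathbf w),\Gamma_\pi(\mathbf w/N)\bigr)\in R .
\end{equation}

2) For $B\subset\{1,\dots,L\}$ let $v_{\mathbf j,B}$ and $\mathbf w_B$ be obtained by keeping only the summands, respectively the positions, with $l\in B$. By M\"obius inversion and (\ref{order}), for $j_1>\dots>j_L$ we have
\begin{equation*}
\iota(v_{\mathbf j})=\sum_{A\subset\{1,\dots,L\},\ |A|\le k}\ \sum_{B\subset A}(-1)^{|A|-|B|}\iota(v_{\mathbf j,B}).
\end{equation*}
The same ultrafilter is used in every variable, so $\Lim\iota(v_{\mathbf j,B})=F_N(\mathbf w_B)$. The limit of the inner sum therefore depends only on the tuple $\mathbf w_A\in Y$; denote it by $G_N(\mathbf w_A)$. Let $\binom wy$ be the number of occurrences of $y$ in $w$ as a subsequence. Collecting equal terms, we obtain
\begin{equation}
\label{newton}
F_N(\mathbf w)=\sum_{\mathbf y\in Y}\ \prod_{q=1}^p\binom{w^q}{y^q}\,G_N(\mathbf y).
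\end{equation}
Thus, for fixed $N$, the point $F_N(\mathbf w)$ is a linear function of the vector
\begin{equation*}
\mathbf S_N(\mathbf w)=\Bigl(N^{-|\mathbf y|}\prod_{q=1}^p\binom{w^q}{y^q}\Bigr)_{\mathbf y\in Y}.
\end{equation*}

3) Let $\mathbf a$ be admissible. Moving along $a^q$, write down the letter $i$ whenever the $i$-th coordinate first reaches a positive multiple of $1/N$, breaking ties arbitrarily. This gives an admissible tuple $\mathbf w_N(\mathbf a)$, and $\mathbf w_N(\mathbf a)/N\to\mathbf a$ as $N\to\infty$.

For a word $w$ of length at most $mNV$ we have $S_y(w/N)=N^{-|y|}\binom wy+O(1/N)$. Indeed, the first term is the part of the integral in which the variables lie on different segments, and the remaining part consists of $O(N^{|y|-1})$ terms of size at most $N^{-|y|}$. By Lemma \ref{cont},
\begin{equation}
\label{conv}
\mathbf S_N\bigl(\mathbf w_N(\mathbf a)\bigr)\to\mathbf S(\mathbf a).
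\end{equation}

4) The vectors $\mathbf S(\mathbf a)$ span $\mathbb R^Y$. To see this, take $\mathbf y\in Y$ and replace its letters $i_1,\dots,i_r$ by the segments $\varepsilon_1e_{i_1},\dots,\varepsilon_re_{i_r}$ with small $\varepsilon_l\ge0$. For the resulting tuple, $\mathbf S(\mathbf a)$ is a polynomial in the $\varepsilon_l$, and its coefficient at $\varepsilon_1\cdots\varepsilon_r$ is the basis vector with index $\mathbf y$.

Choose admissible $\mathbf a_1,\dots,\mathbf a_d$ such that the $\mathbf S(\mathbf a_r)$ form a basis, and define $\Lambda$ by
\begin{equation*}
\Lambda\mathbf S(\mathbf a_r)=\lim_{N\to\mathcal U}F_N\bigl(\mathbf w_N(\mathbf a_r)\bigr)\in K .
\end{equation*}
Let $\mathbf a$ be admissible and $\mathbf S(\mathbf a)=\sum_r\lambda_r\mathbf S(\mathbf a_r)$. By (\ref{conv}), for large $N$ the vectors $\mathbf S_N(\mathbf w_N(\mathbf a_r))$ form a basis, and the coordinates $\lambda_{r,N}$ of $\mathbf S_N(\mathbf w_N(\mathbf a))$ in this basis tend to $\lambda_r$. By step 2),
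\begin{equation*}
F_N\bigl(\mathbf w_N(\mathbf a)\bigr)=\sum_r\lambda_{r,N}F_N\bigl(\mathbf w_N(\mathbf a_r)\bigr).
\end{equation*}
The right-hand side tends to $\Lambda\mathbf S(\mathbf a)$ along $\mathcal U$. It remains to pass to the limit in (\ref{inR}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a $k$-class and partitions $\pi_j$ with meshes tending to zero. By (\ref{pieces}) and Lemma \ref{key}, there is $\xi_j\in K$ such that $(\xi_j,\gamma^{\pi_j})\in R$ for all $\gamma$ in the class at once. Let $\xi$ be a cluster point of the sequence $\xi_j$. Since $\gamma^{\pi_j}\to\gamma$ and $R$ is closed, $\gamma\in\mathcal C(\xi)$ for all $\gamma$ in the class.

Now define $\bar\Sigma_k(\gamma)=(S^k_\gamma(\cdot),S^k_\gamma(T))$ on $\mathcal C$. Let $\gamma_j\to\gamma$. Then $s_{\gamma_j}(\tau)\to s_\gamma(\tau)$ for $\tau=T$, and also for every value $\tau$ which the time coordinate of $\gamma$ takes only once, hence for all but countably many $\tau$. By Lemma \ref{cont} and dominated convergence, $\bar\Sigma_k$ is continuous. Since $\Gamma(\mathcal V)$ is dense in the compact space $\mathcal C$, we get $K=\bar\Sigma_k(\mathcal C)$ and $\mathcal C(\xi)=\bar\Sigma_k^{-1}(\xi)$. By the right-continuity of $S^k_\gamma$, these sets are the $k$-classes.
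\end{proof}

\begin{corollary}
\label{cor}
Let $F:\mathcal C\to\mathbb R^n$ be continuous.

{\rm1)} Among compact extensions of order at most $k$, the worst-case ambiguity
$\sup_{\xi\in K}\diam F(\mathcal C(\xi))$ is least for $\Sigma_k$.

{\rm2)} A representation $F\circ\Gamma=\bar F\circ\iota$, with $\iota$ a compact extension of order at most $k$ and $\bar F$ continuous on $K$, exists if and only if $F$ is constant on $k$-classes. In this case one may take $\iota=\Sigma_k$.
\end{corollary}

\begin{proof}
Statement 1) is immediate from Theorem \ref{main}. If $F\circ\Gamma=\bar F\circ\iota$, then by continuity $F=\bar F(\xi)$ on $\mathcal C(\xi)$, so $F$ is constant on $k$-classes. The converse holds because $\bar\Sigma_k$, a continuous surjection between compact Hausdorff spaces, is a quotient map.
\end{proof}

\section{Systems with generalized controls}

Let us regard the columns of $g(\tau,\cdot)$ as first-order differential operators. Iterating the integral equation for the jump, we obtain the usual expansion
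\begin{equation}
\label{taylor}
\Phi^\tau_{\varepsilon a}(x)=\sum_{y=i_1\dots i_l,\ l\le r}\varepsilon^{l}S_y(a)\,\bigl(g_{i_1}\cdots g_{i_l}\,\mathrm{id}\bigr)(x)+O(\varepsilon^{r+1}).
\end{equation}
We use it in the following form.

\smallskip
$(*)$ \emph{Let $S(a)-S(b)=D+\dots$, where $D$ is a homogeneous Lie polynomial in $e_1,\dots,e_m$ and the dots denote terms of higher degree. If $\Phi^\tau_{\varepsilon a}=\Phi^\tau_{\varepsilon b}$ for all small $\varepsilon>0$, then $D(g_1,\dots,g_m)=0$ at the time $\tau$.}
\smallskip

We also need an algebraic identity. Let $A,B$ be paths, let $b$ be the mass of $B$, and let $d$ be a segment. Put $E=S(A)-S(B)$. If $E=D+\dots$ with $D$ homogeneous, then
\begin{equation}
\label{malcev}
S(AdB)-S(BdA)=E\,e^dS(B)-S(B)e^dE=[D,\,d+b]+\dots
\end{equation}

\begin{lemma}
\label{lemnilp}
Let $\tau\in[0,T]$. All Lie brackets of length $k+1$ of the columns of $g(\tau,\cdot)$ vanish if and only if $\Phi^\tau_a=\Phi^\tau_b$ for all monotone paths $a,b$ with masses in $[0,V]^m$ and with $S^k(a)=S^k(b)$.
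\end{lemma}

\begin{proof}
Suppose that the brackets vanish. The columns are complete vector fields and generate a finite-dimensional Lie algebra. By the theorem of R.~Palais \cite[Ch.~IV]{Pal}, such an algebra integrates to a global action of the corresponding simply connected group. Hence the free nilpotent group of step $k$, realized in $\mathbb T_k$, acts on $\mathbb R^n$ from the right, with $e_i$ generating $g_i(\tau,\cdot)$. The function $Z(s)=S^k(a|_{[0,s]})$ solves $\dot Z=Z\dot a$ in this group. Therefore $x\cdot Z(s)$ solves the equation of the jump, and $\Phi^\tau_a(x)=x\cdot S^k(a)$.

Conversely, take vectors $d_1,\dots,d_{k+1}\ge0$. Let $A_1=d_1$, let $B_1$ be the constant path, and put
\begin{equation*}
A_{r+1}=A_rd_{r+1}B_r,\qquad B_{r+1}=B_rd_{r+1}A_r .
\end{equation*}
These paths are monotone. If $b_r$ is the mass of $B_r$, then by (\ref{malcev})
\begin{equation*}
S(A_{k+1})-S(B_{k+1})=\bigl[\dots[[d_1,d_2+b_1],d_3+b_2],\dots,d_{k+1}+b_k\bigr]+\dots
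\end{equation*}
The hypothesis applies to $\varepsilon A_{k+1}$ and $\varepsilon B_{k+1}$ for small $\varepsilon$. By $(*)$, the bracket above vanishes after substitution of the columns of $g(\tau,\cdot)$. It is a polynomial in the $d_r$, so it vanishes for all $d_r\in\mathbb R^m$. Since $b_r$ is a linear function of $d_1,\dots,d_r$, its $k+1$ arguments can be prescribed arbitrarily. Left-normed brackets span all brackets of a given length, and the lemma follows.
\end{proof}

\begin{theorem}
\label{nilp}
The following statements are equivalent.

{\rm1)} The system {\rm(\ref{sys})} is well-posed in some compact extension of order at most $k$.

{\rm2)} It is well-posed in $\Sigma_k$.

{\rm3)} For every $\tau\in[0,T]$, all Lie brackets of length $k+1$ of the columns of $g(\tau,\cdot)$ vanish.
\end{theorem}

\begin{proof}
Let $F_{x_0}(\gamma)$ be the final value of the solution of (\ref{repar}). By Lemma \ref{cont} and Corollary \ref{cor}, each of 1) and 2) means that $F_{x_0}$ is constant on $k$-classes for every $x_0$.

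Suppose that this is so, and let $a,b$ be as in Lemma \ref{lemnilp}. Then $\Gamma_\tau(a)$ and $\Gamma_\tau(b)$ are in the same $k$-class. The map $x_0\mapsto F_{x_0}(\Gamma_\tau(a))$ is the composition of the flow of $f$ on $[0,\tau]$, of $\Phi^\tau_a$, and of the flow of $f$ on $[\tau,T]$. The flows are bijective, so $\Phi^\tau_a=\Phi^\tau_b$, and Lemma \ref{lemnilp} gives 3).

Suppose that 3) holds, and let $\gamma,\tilde\gamma$ be in the same $k$-class. By (\ref{pieces}) and Lemma \ref{lemnilp}, the corresponding impulses of $\gamma^\pi$ and $\tilde\gamma^\pi$ have the same jump maps. Hence $F_{x_0}(\gamma^\pi)=F_{x_0}(\tilde\gamma^\pi)$. Letting the mesh of $\pi$ tend to zero, we get $F_{x_0}(\gamma)=F_{x_0}(\tilde\gamma)$.
\end{proof}

Let us note that the equivalence of 1) and 3) remains true for controls of arbitrary sign with $\int|v_i|\,dt\le V$. For necessity, restrict the extension to $\mathcal V$. For sufficiency, replace $g$ by $(g,-g)$ and use the map $v\mapsto\Sigma_k(v^+,v^-)$. It has order at most $k$ because $v\mapsto(v^+,v^-)$ is additive on controls with disjoint supports.

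\begin{example}
\label{chain}
For the system in $\mathbb R^k$
\begin{equation*}
\dot x_1=v_2,\qquad \dot x_{i+1}=x_iv_1\quad(1\le i<k),
\end{equation*}
we have $(\operatorname{ad}g_1)^{k-1}g_2\ne0$, and all brackets of length $k+1$ vanish. So the least order of a compact extension in which it is well-posed is exactly $k$. For the equation (\ref{affine}) we have $(\operatorname{ad}g_1)^kg_2=\pm g_2$ for all $k$, so no finite order suffices.
\end{example}

\begin{example}
\label{exT}
Consider the space $\mathcal T'$ of \cite{Kin} on an open interval containing $[0,T]$. A dynamic test function $\varphi$ assigns to each $t$ a regulated function $\varphi(t)(\cdot)$ on $J$, which is a constant $\hat\varphi(t)$ for all but countably many $t$. One has
\begin{equation*}
(v,\varphi)=\int v\hat\varphi\,dt,\qquad(\delta^\alpha_\tau,\varphi)=\int_J\alpha(s)\varphi(\tau)(s)\,ds .
\end{equation*}
Since $|(v_i,\varphi)|\le V\sup|\varphi|$ on $\mathcal V$, the Banach--Alaoglu theorem shows that this is a compact linear extension. By Theorem \ref{nilp}, the terminal state extends continuously to the closure of $\mathcal V$, for every $x_0$, only under the Frobenius condition.

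This does not contradict \cite{Kin}, because the delta-functions with shapes lie outside this closure. The test function which equals $1$ at $\tau$ and $0$ elsewhere vanishes on all ordinary controls, and takes the value $1$ on $\delta^\alpha_\tau$. Theorem \ref{nilp} shows that no other choice of bounded test functions would make the closure of $\mathcal V$ suitable for a non-commuting system.
\end{example}

\section{Linear extensions and delta-sequences}

Some assumption of convergence is needed for results of this kind, since every system is well-posed in $L^1$ with the norm topology. For linear extensions, the convergence of a single delta-sequence is already very restrictive.

Fix $\tau\in(0,T)$ and a shape $\alpha\ge0$. We say that the delta-sequence (\ref{deltaseq}) \emph{converges} in a linear extension if $\iota(\omega_je_i)$ converges in $X$ for each $i$. We call $\alpha$ \emph{balanced} if
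\begin{equation}
\label{mellin}
\Bigl|\int_0^{1/2}\alpha(s)\,s^{\mathrm i\lambda}\,ds\Bigr|=\Bigl|\int_0^{1/2}\alpha(-s)\,s^{\mathrm i\lambda}\,ds\Bigr|\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
Even shapes are balanced. So are, for instance, the shapes with $\alpha(-s)=2\alpha(2s)$ for $s>0$. Let us introduce the bounded bilinear form on $L^1(\mathbb R)$
\begin{equation*}
\mathcal A(\phi,\psi)=\iint\sgn(t-s)\,\phi(s)\psi(t)\,ds\,dt .
\end{equation*}
For a path $a$ of mass $c$ we have
\begin{equation}
\label{level2}
2S_{ii'}(a)=c_ic_{i'}+\mathcal A(\dot a_i,\dot a_{i'}).
\end{equation}

\begin{lemma}
\label{lemmellin}
The shape $\alpha$ is balanced if and only if $\mathcal A(\omega_j,\omega_l)=0$ for all $j,l\in\mathbb N$.
\end{lemma}

\begin{proof}
Let $\mu_\pm$ be the images of the measures $\alpha(\pm s)\,ds$, $s>0$, under the logarithm. Let $\nu_\pm$ be the images of $\mu_\pm\otimes\mu_\pm$ under $(z,z')\mapsto z'-z$. In the integral
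\begin{equation*}
\mathcal A(\omega_j,\omega_l)=\iint\sgn(t/l-s/j)\,\alpha(s)\alpha(t)\,ds\,dt
\end{equation*}
the two quadrants with $st<0$ cancel, and the other two give
\begin{equation*}
\mathcal A(\omega_j,\omega_l)=\int\sgn\bigl(z-\log(l/j)\bigr)\,d(\nu_+-\nu_-)(z).
\end{equation*}
The measures $\nu_\pm$ have no atoms, and the numbers $\log(l/j)$ are dense in $\mathbb R$. Taking differences, we see that all these integrals vanish if and only if $\nu_+=\nu_-$. The Fourier transforms of $\nu_\pm$ are the squares of the two sides of (\ref{mellin}).
\end{proof}

\begin{theorem}
\label{lin}
A linear extension in which the delta-sequence {\rm(\ref{deltaseq})} converges and the system {\rm(\ref{sys})} is well-posed exists if and only if one of the following conditions holds:

{\rm a)} the columns of $g(\tau,\cdot)$ commute;

{\rm b)} all their Lie brackets of length three vanish, and $\alpha$ is balanced.

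\noindent In both cases $X$ may be taken locally convex and metrizable, and $\iota$ injective.
\end{theorem}

\begin{proof}
1) Suppose that such an extension exists. Put $\delta(c)=\lim_j\iota(\omega_jc)$; this is a linear function of $c\in\mathbb R^m$. For $c\in[0,V]^m$ we have $\Gamma_\tau(c)\in\mathcal C(\delta(c))$. By well-posedness and the bijectivity of the flow of $f$,
\begin{equation}
\label{straight}
\Gamma_\tau(a)\in\mathcal C\bigl(\delta(c)\bigr)\quad\text{implies}\quad\Phi^\tau_a=\Phi^\tau_c .
\end{equation}

Let $\alpha$ be not balanced. By Lemma \ref{lemmellin} there are $j,l$ with $\kappa=\mathcal A(\omega_j,\omega_l)\ne0$. For $i\ne i'$ and small $\varepsilon>0$ the controls $\varepsilon(e_i\omega_{rj}+e_{i'}\omega_{rl})$ converge in $X$ to $\delta(\varepsilon c)$ as $r\to\infty$, where $c=e_i+e_{i'}$. Their primitives are reparametrizations of one path $\varepsilon a$. Hence $\Phi^\tau_{\varepsilon a}=\Phi^\tau_{\varepsilon c}$ by (\ref{straight}). By (\ref{level2}),
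\begin{equation*}
S(a)-S(c)=\tfrac{\kappa}{2}\,[e_i,e_{i'}]+\dots,
\end{equation*}
and $(*)$ gives a).

Let $\alpha$ be balanced. Putting $\lambda=0$ in (\ref{mellin}), we see that $\omega_j$ has mass $\frac12$ on each side of $\tau$. For vectors $b,c\ge0$ and small $\varepsilon>0$ the controls $2\varepsilon(b\,\omega_j+c\,\omega_{j^2})$ converge in $X$ to $\delta(2\varepsilon(b+c))$. The mass of $\omega_j$ on the interval $|t-\tau|\le 1/(2j^2)$ tends to zero. So the graphs of the primitives converge to $\Gamma_\tau(\varepsilon a)$, where $a$ is the broken line with segments $b$, $2c$, $b$. As in the symmetric splitting formula \cite{Str}, the terms of degree two cancel, and direct expansion gives
\begin{equation*}
e^be^{2c}e^b-e^{2b+2c}=-\tfrac13[b,[b,c]]+\tfrac23[c,[c,b]]+\dots
\end{equation*}
By (\ref{straight}) and $(*)$ this Lie polynomial vanishes on the columns of $g=g(\tau,\cdot)$. Its two terms have different degrees in $b$, so $[gb,[gb,gc]]=0$ for all $b,c\ge0$, and hence for all $b,c\in\mathbb R^m$. Thus the trilinear map $(b,c,d)\mapsto[gb,[gc,gd]]$ is alternating. The three terms of the Jacobi identity are then equal, so the map is zero. This gives b).

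2) Suppose that a) or b) holds. For $0<\varepsilon<\min(\tau,T-\tau)$ let $Z_\varepsilon$ be the linear span of the functions $\omega_le_i$ with $l>1/\varepsilon$. Let $X=L^1([0,T];\mathbb R^m)\times\mathbb R^m$, $\iota(v)=(v,0)$, and
\begin{equation*}
U_\varepsilon=\Bigl\{(r+z,c):\ \|r\|_{L^1}<\varepsilon,\ z\in Z_\varepsilon,\ \Bigl|c+\int z\,dt\Bigr|<\varepsilon\Bigr\}.
\end{equation*}
These sets are convex, symmetric, absorbing and nested, and $2U_{\varepsilon/2}\subset U_\varepsilon$. So they form a base at zero of a locally convex topology with a countable local base. If $(v,c)$ lies in all of them, then $\int_{|t-\tau|>\varepsilon}|v|\,dt<\varepsilon$ for all $\varepsilon$, so $v=0$. Then $z=-r$ and $|c|<2\varepsilon$, so $c=0$. Thus $X$ is Hausdorff and metrizable. By construction $\iota(\omega_lc)\to(0,c)$.

Let $v^j\in\mathcal V$ and $\iota(v^j)\to(v,c)$. For large $j$ we can write
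\begin{equation*}
v^j=v+r^j+z^j,\qquad\|r^j\|_{L^1}\to0,\quad z^j\in Z_{\varepsilon_j},\quad\varepsilon_j\to0,\quad\int z^j\,dt\to c .
\end{equation*}
Let $w^j$ equal $v^j$ on $[\tau-\varepsilon_j,\tau+\varepsilon_j]$ and zero elsewhere. Then $w^j-z^j\to0$ and $v^j-w^j\to v$ in $L^1$. In particular, the $z^j$ are bounded in $L^1$. Every subsequence has a further subsequence along which the monotone paths traced by the primitives of $w^j$ converge to a path $a$ of mass $c$. Along it, $\Gamma(v^j)$ converges to the completed control which consists of the ordinary control $v$ and the impulse $a$ at the time $\tau$.

In case a), Lemma \ref{lemnilp} with $k=1$ gives $\Phi^\tau_a=\Phi^\tau_c$. In case b), $\mathcal A(z^j_i,z^j_{i'})=0$ by Lemma \ref{lemmellin}, so $\mathcal A(w^j_i,w^j_{i'})\to0$. By (\ref{level2}) and Lemma \ref{cont} we get $S^2(a)=S^2(c)$, and Lemma \ref{lemnilp} with $k=2$ again gives $\Phi^\tau_a=\Phi^\tau_c$.

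By Lemma \ref{cont}, the terminal states of the whole sequence $v^j$ therefore converge to a limit which depends only on $(v,c)$ and $x_0$. Since $X$ is metrizable, a diagonal argument shows that this limit is a continuous function on $K$. Constant sequences show that it takes the required values on $\iota(\mathcal V)$.
\end{proof}

\begin{corollary}
If the delta-sequences of all non-negative shapes at $\tau$ converge in a linear extension, and {\rm(\ref{sys})} is well-posed in it, then the Frobenius condition holds at $\tau$.
\end{corollary}

\begin{proof}
A shape supported in $[0,\frac12]$ is not balanced.
\end{proof}

\begin{example}
For the system $\dot x_1=v_2$, $\dot x_2=x_1v_1$ and a balanced shape, case b) applies. If $x(\tau-)=0$, the generalized control $\delta(e_1+e_2)$ produces the jump $(1,\frac12)$. This is the familiar rule $\theta\delta=\frac12\delta$ for the product of the Heaviside function and the delta-function. If we add the equation $\dot x_3=x_2v_1$, then by Example \ref{chain} and Theorem \ref{lin} the system is not well-posed in any linear extension in which a delta-sequence (\ref{deltaseq}) of non-negative shape converges.
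\end{example}

\section{The problem of avoidance of encounters}

Let $M=\{x\in\mathbb R^n:\eta(x)\le0\}$, where $\eta$ is continuously differentiable. For $x_0\in M$ and $v\in\mathcal V$ the \emph{viability time} is
\begin{equation*}
\vartheta(v)=\sup\{t\le T:\ x([0,t])\subset M\}.
\end{equation*}
The problem of avoidance of encounters consists in maximizing it. It was observed in \cite{Kin} that viability depends on the shapes even under the Frobenius condition. We show that no compact extension of finite order records this dependence.

\begin{theorem}
\label{viab}
Suppose that for some point $z$ with $\eta(z)=0$ and some $i,i'$
\begin{equation*}
\nabla\eta(z)\cdot g_i(0,z)>0>\nabla\eta(z)\cdot g_{i'}(0,z).
\end{equation*}
Then for every $k$ there are $x_0$ with $\eta(x_0)<0$ and $t_*>0$ with the following property. Every compact extension of order at most $k$ has a generalized control each neighbourhood of which contains images of controls with $\vartheta(v)\ge t_*$, as well as images of controls with arbitrarily small $\vartheta(v)$.
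\end{theorem}

\begin{proof}
Put $\ell(c)=\nabla\eta(z)\cdot g(0,z)c$, and choose vectors $P,Q\ge0$ with $\ell(P)=1$, $\ell(Q)=-1$. We define monotone paths by
\begin{equation*}
A_1=PQ,\quad B_1=QP,\qquad A_{r+1}=B_rPA_rQ,\quad B_{r+1}=A_rPB_rQ .
\end{equation*}
By (\ref{malcev}) and induction, $S^r(A_r)=S^r(B_r)$. The function $\ell$ vanishes on the masses of all these paths. Its maximum is $r$ along $A_r$ and $r-1$ along $B_r$. Indeed, this is true for $r=1$, and the maxima along $A_{r+1}$ and $B_{r+1}$ are $\max(r-1,\,1+r)$ and $\max(r,\,1+(r-1))$.

Let $x_0=z-\varepsilon(k-\frac12)g(0,z)P$. During an impulse $\varepsilon a$ at the time $0$, where $a=A_k$ or $a=B_k$, we have uniformly in $s$
\begin{equation*}
x(s)=x_0+\varepsilon g(0,z)a(s)+O(\varepsilon^2),\qquad
\eta\bigl(x(s)\bigr)=\varepsilon\bigl(\ell(a(s))-k+\tfrac12\bigr)+o(\varepsilon).
\end{equation*}
Fix a sufficiently small $\varepsilon>0$. Then $\eta(x_0)<0$ and both masses lie in $[0,V]^m$. The solution corresponding to $\Gamma_0(\varepsilon A_k)$ enters the set $\{\eta>0\}$ at the time $0$. The solution corresponding to $\Gamma_0(\varepsilon B_k)$ stays in $\{\eta<0\}$ up to some time $2t_*\in(0,T)$, inclusive.

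By Lemma \ref{cont}, $\vartheta(v)\to0$ as $\Gamma(v)\to\Gamma_0(\varepsilon A_k)$, while $\vartheta(v)\ge t_*$ when $\Gamma(v)$ is close to $\Gamma_0(\varepsilon B_k)$. These two completed controls are in the same $k$-class. By Theorem \ref{main} they belong to one set $\mathcal C(\xi)$, and this $\xi$ has the required property.
\end{proof}

\begin{example}
Theorem \ref{viab} applies to the system $\dot x=v$ in $\mathbb R^2$ and the half-plane $M=\{x_1\le x_2\}$. Here the terminal state is determined by the classical limit of the controls. Yet for every $k$ there is an initial state for which the viability time does not extend continuously to any compact extension of order at most $k$.
\end{example}

\end{document}
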